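# The Many-to-Many Independent Natural Extension for Choice Functions: Construction and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct the smallest epistemically independent product of coherent choice functions on finite spaces, in the full many-to-many sense, and determine its largest representation. Van Camp, Blackwell and Konek [15] stated a one-step formula for this product, and their journal article [16] obtains the weaker many-to-one version. We show that the formula fails for three two-valued variables, and that the correct model is the union of an increasing sequence that starts with it. This construction cannot be made finite. With three variables and finite rational assessments, membership in the independent natural extension encodes any recursively enumerable set, whereas for two variables it is decidable. We also give independence concepts for which the formula and the representation of [15] are each correct.

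**Keywords:** choice function, set of desirable gamble sets, many-to-many independence, natural extension, undecidability

## 1. Introduction

An agent who regards several variables as independent may mean that no information about the others affects her beliefs about any *single* variable, or that no such information affects her beliefs about any *group* of them. These judgements are called many-to-one and many-to-many independence. For lower previsions [7] and sets of desirable gambles [6], they lead to the same most conservative joint model, the independent natural extension. Van Camp, Blackwell and Konek [15, Theorem 20] stated a many-to-many result for the more expressive sets of desirable gamble sets, consisting of a formula and a representation by products of binary models. Their later article [16] obtains the many-to-one extension.

This paper solves the many-to-many problem. Neither the formula nor the representation is correct in general, and Theorem 8 replaces both. Theorem 12 shows that the additional complexity is unavoidable: from three variables on, the extension can be as hard as the halting problem, although the one-step formula is decidable. Sections 2 and 3 collect the tools. The new results are in Sections 4 and 5, and the proofs follow the references.

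## 2. Sets of Desirable Gamble Sets

Let $\mathcal X$ be finite and non-empty. We write $\mathcal L(\mathcal X)$ for the real functions on $\mathcal X$, called *gambles*, and $\mathcal L_{>0}$ for the non-negative non-zero ones. The non-empty finite sets of gambles, or *gamble sets*, form $\mathcal Q(\mathcal X)$. A set *meets* another if they intersect, and *misses* it otherwise.

**Definition 1 (Coherent set of desirable gambles)** *A set $D\subseteq\mathcal L(\mathcal X)$ is coherent if $0\notin D$, $\mathcal L_{>0}\subseteq D$, and $D$ is closed under addition and multiplication by positive reals.*

We let $\mathcal E(F)$ be the set of positive linear combinations of elements of $F\cup\mathcal L_{>0}$. An everywhere positive mass function $p$ gives the coherent set $D_p:=\{f:\mathbb E_p(f)>0\}$.

**Binary Choice and Representation** A set of desirable gamble sets $K\subseteq\mathcal Q(\mathcal X)$ lists the gamble sets that the agent believes to contain a desirable gamble. It is an equivalent description of her choice function [3]. The models $K_D:=\{A\in\mathcal Q(\mathcal X):A\cap D\neq\emptyset\}$ are called *binary*, and $K_{\mathcal L_{>0}}$ is *vacuous*. We use coherence of $K$ only through the following characterization.

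**Theorem 2 (Representation [4, Theorem 9])** *$K$ is coherent exactly when $K=\bigcap_{D\in\mathbf S}K_D$ for a non-empty collection $\mathbf S$ of coherent sets of desirable gambles.*

For $\mathcal A\subseteq\mathcal Q(\mathcal X)$, let $\mathbf D(\mathcal A)$ collect the coherent $D$ that meet every member of $\mathcal A$. For coherent $K$, the collection $\mathbf D(K)$ is its largest representation. If $\mathbf D(\mathcal A)\ne\emptyset$, the *natural extension* $\operatorname{cl}(\mathcal A):=\bigcap_{D\in\mathbf D(\mathcal A)}K_D$ is the smallest coherent superset of $\mathcal A$, and $\mathbf D(\operatorname{cl}(\mathcal A))=\mathbf D(\mathcal A)$. Each condition that defines $\mathbf D(\mathcal A)$ involves finitely many gambles, so $\mathbf D(\mathcal A)$ is closed in the compact product space $\{0,1\}^{\mathcal L(\mathcal X)}$. See [8] for this propositional view of desirability.

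We call $K$ *finitely assessed* if it is the natural extension of finitely many gamble sets with rational values. For gamble sets $F_1,\dots,F_m$, a set $D$ meets all selections $\{f_1,\dots,f_m\}$ with $f_i\in F_i$ exactly when it includes some $F_i$; compare [1, 5]. So if some $\mathcal E(F_i)$ is coherent, these selections have a natural extension $\bigvee_iF_i$, and

$$\mathbf D\Big(\bigvee_iF_i\Big)=\{D\text{ coherent}:F_i\subseteq D\text{ for some }i\}.\tag{1}$$

We will also need a standard separation property.

**Lemma 3** *If $D$ is coherent, $F\subseteq D$ is finite and $f\notin D$, then some positive mass function $p$ satisfies $F\subseteq D_p$ and $f\notin D_p$. One may always take $f=0$.*

## 3. Multivariate Sets of Desirable Gamble Sets

**Basic Notation** Let $X_j$, for $j\in N:=\{1,\dots,n\}$, be logically independent variables with finite spaces $\mathcal X_j$. Put $\mathcal X_O:=\prod_{j\in O}\mathcal X_j$, which is a singleton for $O=\emptyset$. Gambles and events are identified with their cylindrical extensions. Unless stated otherwise, $O$ is a non-empty subset of $N$. We let $\mathcal P_O$ collect the non-empty subsets of $\mathcal X_{N\setminus O}$, which are the events about the variables *outside* $O$.

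**Conditioning and Marginalization** For $E\in\mathcal P_O$, with indicator $\mathbb I_E$, put $\mathbb I_EA:=\{\mathbb I_Ef:f\in A\}$. Conditioning on $E$ and then marginalizing to $O$, as in [14], gives

$$D[O|E]:=\{f\in\mathcal L(\mathcal X_O):\mathbb I_Ef\in D\},\qquad K[O|E]:=\{A\in\mathcal Q(\mathcal X_O):\mathbb I_EA\in K\}.$$

The sure event gives the marginal, and we write $j$ for $\{j\}$. These operations preserve coherence, and

$$\Big(\bigcap_{D\in\mathbf S}K_D\Big)[O|E]=\bigcap_{D\in\mathbf S}K_{D[O|E]}.\tag{2}$$

Compactness yields the largest representation as well.

**Lemma 4** *Let $K$ be coherent. A coherent $G\subseteq\mathcal L(\mathcal X_O)$ belongs to $\mathbf D(K[O|E])$ if and only if $D[O|E]\subseteq G$ for some $D\in\mathbf D(K)$.*

## 4. Independent Natural Extension

Fix coherent local models $K_j$ on $\mathcal X_j$.

**Definition 5 (Epistemic independence [15, Definition 17])** *A model $K$ on $\mathcal X_N$ is (many-to-many) independent if, for every $O$, the model $K[O|E]$ is the same for all $E\in\mathcal P_O$. It is many-to-one independent if this holds for singletons $O$. An independent product is a coherent independent $K$ with marginals $K_1,\dots,K_n$. The smallest one is the independent natural extension.*

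The binary case is due to De Cooman and Miranda [6]; see De Bock [2] for two variables with general conditioning events. We include a proof of the form we use.

**Theorem 6 (cf. [6, Theorem 19])** *For coherent $D_j\subseteq\mathcal L(\mathcal X_j)$, the set*
$$\bigotimes_{j\in N}D_j:=\mathcal E(\{\mathbb I_Ef:j\in N,\ f\in D_j,\ E\in\mathcal P_j\})$$
*is coherent, and $(\bigotimes_{j\in N}D_j)[O|E]=\bigotimes_{j\in O}D_j$ for all $O$ and $E\in\mathcal P_O$.*

This suggests two joint models:

$$K^0:=\operatorname{cl}\{\mathbb I_EA:j\in N,\ A\in K_j,\ E\in\mathcal P_j\},\qquad K^\times:=\bigcap_{D\in\mathbf P}K_D,$$

where $\mathbf P:=\{\bigotimes_jD_j:D_j\in\mathbf D(K_j)\text{ for all }j\}$. The first is the model denoted by $\bigotimes_jK_j$ in [15]. Its largest representation is

$$\mathbf S^0:=\{D\text{ coherent}:D[j|E]\in\mathbf D(K_j)\text{ for all }j\text{ and }E\in\mathcal P_j\}\supseteq\mathbf P.$$

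Theorem 20 of [15] asserts that $K^0$ and $K^\times$ both equal the independent natural extension. However, coherence can derive judgements about a group of variables that hold given one event and not given another. Independence requires us to transfer these judgements, after which coherence can derive more. We therefore define

$$K^{k+1}:=\operatorname{cl}\Big(K^k\cup\{\mathbb I_EA:\emptyset\ne O\subseteq N,\ E,E'\in\mathcal P_O,\ A\in K^k[O|E']\}\Big),\qquad K^\infty:=\bigcup_{k\ge0}K^k.$$

**Definition 7 (Stability)** *For a collection $\mathbf S$ of coherent sets of desirable gambles on $\mathcal X_N$, let $\Phi(\mathbf S)$ consist of those $D\in\mathbf S$ such that, for all $O$ and $E,E'\in\mathcal P_O$,*
$$D'[O|E']\subseteq D[O|E]\quad\text{for some }D'\in\mathbf S.$$
*We call $\mathbf S$ stable if $\Phi(\mathbf S)=\mathbf S$.*

**Theorem 8 (Independent natural extension)** *For any coherent $K_1,\dots,K_n$, all $K^k$ are well defined, and the following hold.*

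*(i) The independent natural extension exists and equals $K^\infty$.*

*(ii) $\mathbf D(K^k)=\Phi^k(\mathbf S^0)$ for all $k$, and $\mathbf D(K^\infty)=\bigcap_k\Phi^k(\mathbf S^0)$ is the largest stable subset of $\mathbf S^0$.*

*(iii) $K^0\subseteq K^\infty\subseteq K^\times$. Here $K^0$ is the smallest many-to-one independent product, so $K^0=K^\infty$ when $n\le2$.*

*(iv) For finitely assessed local models, membership of a rational gamble set in $K^k$ is decidable, uniformly in $k$ and the assessments. Hence membership in $K^\infty$ is recursively enumerable.*

We next give independence concepts for which the two claims of [15] hold separately.

**A Weaker Independence Requirement** For every $i$, fix a family $\mathcal B_i$ of non-empty subsets of $\mathcal X_i$ that contains $\mathcal X_i$. Call $E\in\mathcal P_O$ a *rectangle* if $E=\prod_{i\notin O}B_i$ with $B_i\in\mathcal B_i$. When $\mathcal B_i$ consists of $\mathcal X_i$ and its singletons, restricting Definition 5 to rectangles gives value independence.

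**Proposition 9** *If the events in Definition 5 and in the formula for $K^0$ are restricted to rectangles, that formula gives the smallest many-to-many independent product. Its marginal on $O$ is the corresponding product of the $K_j$ with $j\in O$.*

**A Stronger Independence Requirement** Following a reviewer's suggestion, [15, Equation (9)] also considers a separate event for each gamble:

$$A\in K\iff\{\mathbb I_{E_f}f:f\in A\}\in K\tag{3}$$

for all $O$, $A\in\mathcal Q(\mathcal X_O)$ and $E_f\in\mathcal P_O$. The argument of [15, Proposition 22] shows that $K^\times$ satisfies (3). In fact, (3) characterizes it.

**Proposition 10** *$K^\times$ is the smallest coherent model with marginals $K_1,\dots,K_n$ that satisfies (3). Its largest representation consists of the coherent supersets of members of $\mathbf P$, and this product is associative.*

The two requirements give different extensions for every non-binary local model, even next to a vacuous one.¹

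**Proposition 11** *If all $K_j$ are binary, then $K^0=K^\infty=K^\times$. If $n=2$, $K_2$ is vacuous on $\{0,1\}$ and $K_1$ is not binary, then $K^\infty\neq K^\times$.*

The first statement is essentially [15, Proposition 19]. Part (ii) of the proof of [15, Theorem 20] applies that proposition to the assessment built from the $K_j$, although it concerns the larger assessment built from binary models that include them. This is where that proof breaks down.

¹ Van Camp [13] also compares independence concepts for choice functions, including the existence of an independent representation. We had access only to the opening of [13] and the abstract of [16]. We therefore claim no priority for the many-to-one statement in Theorem 8(iii), for two-variable comparisons of these concepts, or for noticing that [15] needs repair.

## 5. Contrasting Many-to-One with Many-to-Many Independence

We begin with a small example in which $K^0$ is not independent.

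**Example 1** Let $\mathcal X_1=\mathcal X_2=\mathcal X_3=\{0,1\}$, and let $\sigma:=(1000,-1000)$ be a gamble on $\mathcal X_1$. Put $K_1:=\bigvee\{\sigma-\alpha,\beta-\sigma\}$, where $(\alpha,\beta)$ ranges over the *low*, *middle* and *high* intervals $(-1,1)$, $(29,61)$ and $(119,121)$. Let $K_2$ and $K_3$ be the binary model of $\mathcal E(\{(3,-2),(-2,3)\})$. Consider

$$A:=\{\mathbb I_{X_2=0}(100-\sigma),\ \mathbb I_{X_2=1}(\sigma-10)\}.$$

Suppose that some $D\in\mathbf S^0$ misses $A$. By (1) and Lemma 3, there is a positive $p$ with these properties:

- The expectation of $\sigma$ given any event about $(X_2,X_3)$ lies in one of the three intervals. It is high given $X_2=0$ and low given $X_2=1$.
- The probabilities of $X_2$ given $X_3$, and of $X_3$ given $X_2$, lie in $(\frac25,\frac35)$.

Both cells $(x_2,x_3)$ with $x_2=1$ are low, because $\frac25\cdot29-\frac35>1$. The less probable one has probability in $(\frac4{25},\frac3{10})$. Given the union of this cell with $\{X_2=0\}$, the event $X_2=0$ therefore has probability in $(\frac47,\frac{15}{19})$. The expectation of $\sigma$ given this union then lies in $(67,96)$, a contradiction. So $A\in K^0$.

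Now let $p$ make $(X_2,X_3)$ uniform, and give $X_1=0$ probability $0.56$ in the cell $(0,0)$ and $0.5$ in the others. The conditional expectations of $\sigma$ are $0$, $30$, $40$, $60$ or $120$, and all ratios of masses are below $\frac32$. So $D_p\in\mathbf S^0$. As $D_p$ misses $\mathbb I_{X_3=0}A$, this gamble set is not in $K^0$. Hence $K^0\ne K^\infty$.

Moreover, $D_p[\{1,2\}|X_3=0]$ shows that $A$ is not in the independent natural extension of $K_1$ and $K_2$ alone. Combining that extension with $K_3$ preserves it as a marginal, so the associativity asserted in [15, Proposition 21] fails for both $K^0$ and $K^\infty$. ◊

One might hope that a few further steps, or a better formula, would suffice. Our second main result rules this out.

**Theorem 12 (Universality)** *Let $n\geq3$, and let $W\subseteq\mathbb N_0$ be recursively enumerable. There are finitely assessed coherent $K_1,\dots,K_n$, where $K_2,\dots,K_n$ are binary models on $\{0,1\}$, with the following properties.*

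*(i) There are rational gambles $f_1,g_1,\dots,f_M,g_M$ on $\mathcal X_1\times\mathcal X_2$ such that, for all $m\in\mathbb N_0$,*
$$\{f_1+mg_1,\dots,f_M+mg_M\}\in K^\infty\iff m\in W.$$

*(ii) There are a rational gamble $h$ and a computable sequence of finitely assessed coherent models $K_{1,m}$ on $\mathcal X_1$ such that $\{h\}$ belongs to the independent natural extension of $K_{1,m},K_2,\dots,K_n$ if and only if $m\in W$.*

Part (ii) shows that the difficulty reaches even the agent's binary preferences. The idea is to store a configuration of a register machine in a model for $(X_1,X_2)$. If this model is possible unconditionally, independence requires it to be possible given $X_3=0$. The local models then force the unconditional model of that new joint to store the next configuration. The initial model therefore survives exactly when the machine runs forever.

**Corollary 13** *For every $n\ge3$ there are fixed finitely assessed local models for which membership of rational gamble sets in $K^\infty$ is $\Sigma^0_1$-complete. For these models, $K^0\subsetneq K^1\subsetneq K^2\subsetneq\cdots$, and $K^\infty$ is not the natural extension of any finite assessment. For $n\leq2$ and finitely assessed local models, membership is decidable.*

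## 6. Discussion

For sets of desirable gambles on finite spaces, several readings of epistemic independence share one natural extension. For choice functions the choice of conditioning events matters:

- Rectangles lead to a one-step formula.
- Arbitrary events lead to $K^\infty$, which can require infinitely many steps and need not be associative.
- A separate event for each gamble leads to the associative product $K^\times$.

An agent who wants to build joint models in a modular way thus has a reason to adopt (3). By Proposition 11, this is an additional commitment.

Theorem 12 uses the fewest possible variables, by Theorem 8, and the fewest possible non-binary local models, by Proposition 11. We have not tried to minimize $|\mathcal X_1|$, and we do not know whether membership is decidable when all variables are two-valued.

## References

[1] C. Campbell-Moore. Results about sets of desirable gamble sets. arXiv:2404.17924, 2024.

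[2] J. De Bock. Independent natural extension for infinite spaces. arXiv:1805.01139, 2018.

[3] J. De Bock and G. de Cooman. A desirability-based axiomatisation for coherent choice functions. In *Proceedings of SMPS 2018*, pages 46–53, 2018.

[4] J. De Bock and G. de Cooman. Interpreting, axiomatising and representing coherent choice functions in terms of desirability. *PMLR*, 103:125–134, 2019.

[5] A. Decadt, J. De Bock and G. de Cooman. Inference with choice functions made practical. arXiv:2005.03098, 2020.

[6] G. de Cooman and E. Miranda. Irrelevant and independent natural extension for sets of desirable gambles. *Journal of Artificial Intelligence Research*, 45:601–640, 2012.

[7] G. de Cooman, E. Miranda and M. Zaffalon. Independent natural extension. *Artificial Intelligence*, 175:1911–1950, 2011.

[8] G. de Cooman, A. Van Camp and J. De Bock. The logic behind desirable sets of things, and its filter representation. arXiv:2302.08176, 2023.

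[9] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[10] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[11] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[12] J. C. Shepherdson and H. E. Sturgis. Computability of recursive functions. *Journal of the ACM*, 10:217–255, 1963.

[13] A. Van Camp. What is a good notion of independence for choice functions? SIPTA Seminar, 20 March 2026.

[14] A. Van Camp and E. Miranda. Modelling epistemic irrelevance with choice functions. *International Journal of Approximate Reasoning*, 125:49–72, 2020.

[15] A. Van Camp, K. Blackwell and J. Konek. Independent natural extension for choice functions. *PMLR*, 147:320–330, 2021.

[16] A. Van Camp, K. Blackwell and J. Konek. Independent natural extension for choice functions. *International Journal of Approximate Reasoning*, 152:390–413, 2023.

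## Supplementary Material: Proofs

**Proof of Lemma 3.** Add the indicators of all singletons to $F$. If no such $p$ exists, Motzkin's transposition theorem [11] gives $\sum_{g\in F}\lambda_gg=\mu f$, with $\mu\ge0$ and with $\lambda_g\geq0$ not all zero. Then $\mu f\in D$, which contradicts $0\notin D$ or $f\notin D$. ∎

**Proof of Lemma 4.** Sufficiency is immediate. Conversely, let $G\in\mathbf D(K[O|E])$. For every gamble set $A\subseteq\mathcal L(\mathcal X_O)\setminus G$ we have $\mathbb I_EA\notin K$, so the closed set $\{D\in\mathbf D(K):D\cap\mathbb I_EA=\emptyset\}$ is non-empty. This family of sets is closed under finite intersections. By compactness it has a common element $D$, and then $D[O|E]\subseteq G$. ∎

**Proof of Theorem 6.** Given finitely many generators $\mathbb I_Ef$, apply Lemma 3 in each $D_j$ to the gambles $f$ that occur. The product of the resulting $p_j$ gives positive expectation to these generators and to $\mathcal L_{>0}$. So $0\notin\bigotimes_jD_j$, and coherence follows.

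Let $G:=\bigotimes_{j\in O}D_j$. Clearly $\mathbb I_EG\subseteq\bigotimes_{j\in N}D_j$. Now take $f\in\mathcal L(\mathcal X_O)\setminus G$ and finitely many generators. A generator with $j\in O$ has slices, at fixed $x_{N\setminus O}$, that lie in $G\cup\{0\}$ and are not all zero. Lemma 3 gives a $p_O$ with positive expectation for all these non-zero slices and with $\mathbb E_{p_O}(f)\le0$. Choose $p_j$ for $j\notin O$ as before. The product of $p_O$ and these $p_j$ gives the chosen generators positive expectation, and $\mathbb I_Ef$ non-positive expectation. Hence $\mathbb I_Ef\notin\bigotimes_{j\in N}D_j$. ∎

**Proof of Theorem 8.** For (i) and (iii), Equation (2) and Theorem 6 show that $K^\times$ is an independent product. By induction, every independent product includes the assessment defining $K^k$. So $K^k$ is well defined, and $K^\infty$ is included in every independent product.

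If $A\notin K^\infty$, the closed sets $\{D\in\mathbf D(K^k):D\cap A=\emptyset\}$ are non-empty and decreasing, so they have a common element. Thus $K^\infty$ is represented by $\bigcap_k\mathbf D(K^k)=\mathbf D(K^\infty)\supseteq\mathbf P$, and is coherent. It is independent because $K^k[O|E']\subseteq K^{k+1}[O|E]$. Finally,
$$K_j\subseteq K^0[j|E]\subseteq K^\infty[j|E]\subseteq K^\times[j|E]=K_j.$$
This proves (i). It also shows that $K^0$ is a many-to-one independent product. Every such product includes the assessment defining $K^0$, which proves (iii).

For (ii), $D\in\mathbf D(K^{k+1})$ means that $D\in\mathbf D(K^k)$ and $D[O|E]\in\mathbf D(K^k[O|E'])$ for all $O,E,E'$. By Lemma 4, this says that $D\in\Phi(\mathbf D(K^k))$. If $D\in\mathbf D(K^\infty)$, then $D[O|E]$ belongs to $\mathbf D(K^\infty[O|E])=\mathbf D(K^\infty[O|E'])$, so Lemma 4 shows that $\mathbf D(K^\infty)$ is stable. Since $\Phi$ is monotone, every stable subset of $\mathbf S^0$ is included in every $\Phi^k(\mathbf S^0)$.

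For (iv), say that a finite list of finite rational sets $F_i$ *describes* the collection of coherent $D$ that include some $F_i$. Linear programming lets us discard the $F_i$ for which $\mathcal E(F_i)$ is not coherent. Descriptions of finite unions and intersections are computable, so we can describe each $\mathbf D(K_j)$ and $\mathbf S^0$.

Suppose that the $F_i$ describe $\mathbf S$. The set $\mathcal E(F_i)[O|E']\cup\{0\}$ is the preimage of a rational polyhedral cone under $f\mapsto\mathbb I_{E'}f$. We can therefore compute a finite set $H_i$ of non-zero rational generators for it [11]. The condition of Definition 7 for $O,E,E'$ says that $\mathbb I_EH_i\subseteq D$ for some $i$. So we can describe $\Phi(\mathbf S)$, and hence each $\mathbf D(K^k)$. A gamble set is in $K^k$ exactly when it meets every $\mathcal E(F_i)$ in that description, which linear programming decides. ∎

**Proof of Proposition 9.** Let $R_O$ be the model given by the restricted formula for the variables in $O$. It is well defined by Theorem 6. Let $E\in\mathcal P_O$ be a rectangle. If $D\in\mathbf D(R_N)$, then $D[O|E]\in\mathbf D(R_O)$, since products of rectangles are rectangles.

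Conversely, let $G\in\mathbf D(R_O)$, and choose $D_j\in\mathbf D(K_j)$ for $j\notin O$. Let $D$ be the product of $G$ and these $D_j$ from Theorem 6, treating $X_O$ as one variable. Then $D[O|E]=G$. Any rectangle in $\mathcal P_j$ with $j\in O$ factors into one about $X_{O\setminus\{j\}}$ and one about $X_{N\setminus O}$. So $D$ meets the assessed gamble sets with $j\in O$, and it clearly meets those with $j\notin O$. Hence $D\in\mathbf D(R_N)$.

By (2), $R_N[O|E]=R_O$ for every rectangle $E$. As $R_{\{j\}}=K_j$, the model $R_N$ is an independent product in the restricted sense. Every such product includes its defining assessment. ∎

**Proof of Proposition 10.** By Theorem 6, each $D\in\mathbf P$ satisfies $f\in D\Leftrightarrow\mathbb I_{E_f}f\in D$. So $K^\times$ satisfies (3). Let $\mathcal A$ consist of the sets $\{\mathbb I_{E_f}f:f\in A\}$ with $j\in N$, $A\in K_j$ and $E_f\in\mathcal P_j$. Every model with the given marginals that satisfies (3) includes $\mathcal A$.

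Take $D\in\mathbf D(\mathcal A)$, and consider the coherent sets $D_j:=\bigcap_{E\in\mathcal P_j}D[j|E]$. If $D_j$ missed some $A\in K_j$, we could choose for each $f\in A$ an event $E_f$ with $\mathbb I_{E_f}f\notin D$, and $D$ would miss a member of $\mathcal A$. So $D_j\in\mathbf D(K_j)$, and $D\supseteq\bigotimes_jD_j\in\mathbf P$. Conversely, coherent supersets of members of $\mathbf P$ lie in $\mathbf D(K^\times)\subseteq\mathbf D(\mathcal A)$. This gives the stated representation and $K^\times=\operatorname{cl}(\mathcal A)$. Associativity follows from that representation, because the product of Theorem 6 is monotone in each factor and associative [6, Theorem 20]. ∎

**Proof of Proposition 11.** If $K_j=K_{D_j}$ for all $j$, every member of $\mathbf S^0$ includes $\bigotimes_jD_j\in\mathbf P$. So $K^\times\subseteq K^0$.

For coherent $G_0,G_1$ on a space $\mathcal X$, define the following coherent set on $\mathcal X\times\{0,1\}$:
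$$\operatorname{lex}(G_0,G_1):=\{f:f(\cdot,0)\in G_0,\text{ or }f(\cdot,0)=0\text{ and }f(\cdot,1)\in G_1\}.$$
If $K_1$ is not binary, some $A\in K_1$ has no singleton subset in $K_1$. Take such an $A$ of least size and split it into non-empty parts $A_0$ and $A_1$. Neither is in $K_1$, so there are $G_i\in\mathbf D(K_1)$ missing $A_i$. For $D:=\operatorname{lex}(G_0,G_1)$, each $D[1|E]$ is $G_0$ or $G_1$, so $D\in\mathbf S^0$. But $D$ misses $\mathbb I_{X_2=0}A_0\cup\mathbb I_{X_2=1}A_1$, which lies in $K^\times$ by (3). Hence $K^\infty=K^0\neq K^\times$. ∎

**Proof of Theorem 12.** We first reduce to $n=3$, then build the models in Steps 2–4, and verify them in Steps 5–7.

*Step 1: Reduction to three variables.* We show that adding a vacuous variable on $\{0,1\}$ does not change the extension on the old variables. The marginal of the new extension is an independent product, so it includes the old extension.

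For the converse, let $D^+:=\operatorname{lex}(D,D)$ for $D\in\mathbf D(K^\infty)$. For $O\subseteq N$,
$$D^+[O|E]=D[O|E_*],\qquad D^+[O\cup\{n+1\}|E]=D[O|E]^+.$$
Here $E_*$ is the first non-empty slice of $E$ along the new variable, and in the second identity we allow $O=\emptyset$, with $D[\emptyset|E]=\mathbb R_{>0}$. So the $D^+$ form a stable subset of the new $\mathbf S^0$, and $D^+$ has marginal $D$. Theorem 8(ii) gives the converse inclusion. From now on, $n=3$.

*Step 2: Arrays and tags.* Let $C:=\mathcal X_2\times\mathcal X_3=\{00,10,01,11\}$, with the mass function $w:=w_2\times w_3$, where $w_2:=(\frac13,\frac23)$ and $w_3:=(\frac12,\frac12)$. An *array* is a vector-valued map $v=\langle v_{00},v_{10};v_{01},v_{11}\rangle$ on $C$. Its *averages* are its $w$-weighted averages over the non-empty subsets of $C$. Its *swap* is obtained by exchanging the two values of $X_3$.

Given a sequence of pairs of vectors $(a_t,b_t)_{t\geq0}$, put $c_t:=2a_{t+1}-a_t$ and $d_t:=2b_{t+1}-b_t$. The *associated arrays* are the following, for all $t\ge0$, together with their swaps:

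- (a) $v^t:=\langle a_t,b_t;c_t,d_t\rangle$;
- (b) $\langle c_t,d_t;c_t,d_t\rangle$ and $\langle a_0,b_0;a_0,b_0\rangle$;
- (c) $\langle u,u;u',u'\rangle$, where $(u,u')=(1-s)(a_t,c_t)+s(b_t,d_t)$ and $s\in\{0,\frac23,1\}$.

Let $\pi_0,\dots,\pi_3$ be the unit vectors of $\mathbb R^4$. Put $\pi_{t+3}:=\pi_t$ for $t\geq1$, and $\gamma_t:=2\pi_{t+1}-\pi_t$ for $t\ge0$. A *tag* is an average of an array associated with the pairs $((\pi_t,0),(0,\pi_t))$ in $\mathbb R^4\times\mathbb R^4$. By periodicity, the tags form a finite rational set $\Theta$.

The *level* of $(\xi,\zeta)$ is the sum of the coordinates of $\zeta$. Inspection of (a)–(c) gives three facts.

- All tags have level in $S:=\{0,\frac12,\frac23,\frac45,1\}$.
- Tags of level $0$ have the form $(\xi,0)$, and tags of level $1$ have the form $(0,\zeta)$.
- Tags of level $\frac45$ have the form $(\frac15\xi,\frac45\zeta)$, and tags of level $\frac12$ have the form $(\frac12\zeta,\frac12\xi)$. In both cases $(\xi,\zeta)$ is one of $(\pi_t,\pi_{t+1})$, $(\gamma_t,\pi_{t+1})$, $(\gamma_t,\gamma_t)$ or $(\pi_0,\pi_0)$.

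We claim that, for $t\geq1$,

$$\text{if all averages of }\langle(\pi_t,0),(0,\pi_t);c,d\rangle\text{ are tags, then }c=(\gamma_t,0)\text{ and }d=(0,\gamma_t).\tag{4}$$

Let $s_c,s_d\in S$ be the levels of $c$ and $d$. The events $\{00,01\}$ and $\{00,10,01\}$ give $s_c/2\in S$ and $(2+s_c)/4\in S$, so $s_c=0$. The events $C$ and $\{10,11\}$ then give $(1+s_d)/3\in S$ and $(1+s_d)/2\in S$, so $s_d=1$. Write $c=(\xi,0)$ and $d=(0,\zeta)$. The averages over $\{00,10,11\}$ and $\{00,10,01\}$ are
$$\big(\tfrac15\pi_t,\ \tfrac45\cdot\tfrac{\pi_t+\zeta}2\big)\quad\text{and}\quad\big(\tfrac12\cdot\tfrac{\pi_t+\xi}2,\ \tfrac12\pi_t\big).$$
Since $\pi_t$ is neither $\pi_0$ nor any $\gamma_{t'}$, the third fact gives $\frac{\pi_t+\zeta}2=\frac{\pi_t+\xi}2=\pi_{t+1}$. This proves (4).

For Step 7, define affine maps of $(\xi,\zeta)$ by
$$\lambda_{00}:=1-\xi_0,\quad\lambda_{10}:=1-\zeta_0,\quad\lambda_{01}:=1+\xi_0,\quad\lambda_{11}:=1+\zeta_0,$$
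where $\xi_0$ and $\zeta_0$ are the coefficients of $\pi_0$. Every tag is a convex combination of entries of the arrays (a). So each $\lambda_x$ is non-negative on $\Theta$, and vanishes there only at the $x$-entry of the *initial tag array* $\langle(\pi_0,0),(0,\pi_0);(\gamma_0,0),(0,\gamma_0)\rangle$. Let $\eta$ be the least positive value of these maps on $\Theta$.

We use the maximum norm. Fix a rational $\delta$ with $0<\delta\le\min\{1,\eta/25\}$, so small that distinct tags are at least $2\delta$ apart and the following holds.

**(R)** Let a tag $\theta_E$ be given for each non-empty $E\subseteq C$. Suppose that a positive mass function $w'$ on $C$ satisfies $w'(x')/w'(x)<(1+\delta)w(x')/w(x)$ whenever $x$ and $x'$ differ in one coordinate. Suppose also that some array has $w'$-average within $\delta$ of $\theta_E$ on each $E$. Then each $\theta_E$ is the $w$-average over $E$ of the array $(\theta_{\{x\}})_{x\in C}$.

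Such a $\delta$ exists. If a family $(\theta_E)$ satisfies the suppositions for arbitrarily small $\delta$, it satisfies the conclusion by passing to the limit, and there are only finitely many families.

*Step 3: The machine.* Every recursively enumerable set is the halting set of a register machine with increment, decrement and zero-test instructions [9, 12]. Storing the instruction number in an extra register gives the following form.

A *configuration* is a vector $z=(z_0,\dots,z_\nu)\in\mathbb N_0^{\nu+1}$ with $z_0=1$. There are finitely many *rules*. A rule $\rho$ has an increment $\Delta_\rho\in\{0\}\times\mathbb Z^\nu$ and finitely many tests. Each test is of the form $z_k\le\ell$ with $\ell\geq0$, or $z_k\geq\ell$ with $\ell\geq1$, where $k\ge1$ and $\ell$ is an integer. Put $T_\rho y:=y+y_0\Delta_\rho$ for $y\in\mathbb R^{\nu+1}$. A configuration $z$ passes all tests of at most one rule $\rho$, and then moves to the configuration $T_\rho z$. If there is no such rule, it halts. The run from $z(m):=(1,m,0,\dots,0)$ halts exactly when $m\in W$.

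Let $\iota_0,\dots,\iota_\nu$ be the unit vectors, and let $R:=\{1,\dots,\nu\}\times\{+,-\}$. We encode each test as a pair $(r,Y)$:

- For $z_k\leq\ell$, take $r=(k,+)$ and $Y=\{\iota_0+(\ell+1)\iota_k\}\cup\{\iota_i:i\geq1\}$.
- For $z_k\geq\ell$, take $r=(k,-)$ and $Y=\{\iota_0+\ell'\iota_k:\ell'=0,\dots,\ell-1\}\cup\{\iota_i:i\geq1,\ i\neq k\}$.

A configuration that fails a test is a positive combination of elements of its $Y$. For a configuration $z$, define the linear forms $Q^z_{(k,\pm)}(y):=\pm(y_k-z_ky_0)-y_0$. Direct substitution gives

$$Q^z_r(z)=-1,\qquad Q_r^{T_\rho z}\circ T_\rho=Q^z_r,\qquad Q^z_r\geq0\text{ on }Y\text{ if }z\text{ passes }(r,Y).\tag{5}$$

*Step 4: The local models.* Let $J$ consist of eight *tag indices* and the *data indices* $(t,r,k)\in(\mathbb Z/3\mathbb Z)\times R\times\{0,\dots,\nu\}$. Put $\mathcal X_1:=J\times\{+,-\}$. For $i\in J$ and $u\in\mathbb R^J$, define
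$$e_i:=L(\mathbb I_{(i,+)}-\mathbb I_{(i,-)}),\qquad q_u(i,\pm):=\frac1{2|J|}\pm\frac{u_i}{2L}.$$
Choose the integer $L$ so large that

$$0<q_{u'}(x_1)<(1+\delta)q_u(x_1)\quad\text{for all }x_1\text{ and all }\|u\|,\|u'\|\le3.\tag{6}$$

For such $u$, the mass function $q_u$ satisfies $\mathbb E_{q_u}(e_i)=u_i$. Write $\tau=(\tau_1,\dots,\tau_8)$ for the $e_i$ with tag indices, and put
$$\psi_{t,r}(y):=\sum_{k=0}^\nu y_ke_{t,r,k},\qquad B_\theta:=\{\delta\pm(\tau_i-\theta_i):1\le i\le8\}\quad(\theta\in\Theta).$$
For tags $\theta,\theta'$ and coherent $G\supseteq B_{\theta'}$,

$$G\text{ misses }-B_\theta\iff\theta=\theta'.\tag{7}$$

Indeed, $G$ misses $-B_{\theta'}$ by coherence. And if $\pm(\theta'_i-\theta_i)\geq2\delta$, then $\pm(\tau_i-\theta_i)-\delta$ dominates $\delta\pm(\tau_i-\theta'_i)\in G$.

Let $K_1:=\bigvee F$, where $F$ ranges over the following finitely many sets, called *types*. Throughout, $r$ ranges over $R$ and $k$ over $\{0,\dots,\nu\}$.

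- For $\theta=(\pi_t,0)$ with $t\in\{1,2,3\}$, the set $B_\theta$ together with all $e_{t-1,r,k}$ and all $-e_{t+1,r,k}$.
- For $\theta=(\gamma_t,0)$ with $t\in\{1,2,3\}$, one type for each rule $\rho$. It consists of $B_\theta$, all *transition gambles* $-\psi_{t,r}(\iota_k)-\psi_{t+1,r}(T_\rho\iota_k)$, and the *test gambles* $-\psi_{t,r}(y)$ for each test $(r,Y)$ of $\rho$ and $y\in Y$.
- For every other tag $\theta$, the set $B_\theta$.

Types of the last kind are included in $D_{q_{(\theta,0)}}$, so $K_1$ is coherent and (1) applies. For $j=2,3$, let $K_j:=K_{D_j}$, where
$$D_j:=\mathcal E(\{(1+\delta)w_j(1-i)\mathbb I_{\{i\}}-w_j(i)\mathbb I_{\{1-i\}}:i=0,1\})\subseteq D_{w_j}.$$

Consider any $D\in\mathbf S^0$. For each non-empty $E\subseteq C$, the set $D[1|E]$ includes a type, whose tag $\theta_E$ is unique by (7). Apply Lemma 3 to the gambles in all $\mathbb I_EB_{\theta_E}$, together with the generators of $D_2$ and $D_3$ multiplied by the indicators of the values of $X_3$ and $X_2$, respectively. The marginal on $C$ of the resulting $p$, and its conditional expectations of $\tau$, satisfy the suppositions of (R). Hence

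$$\text{the tags }\theta_E\text{ are the averages of the array }(\theta_{\{x\}})_{x\in C}.\tag{8}$$

For $t\geq1$ and a configuration $z$, define the following gamble set on $\mathcal X_1\times\mathcal X_2$:
$$A_t(z):=\mathbb I_{X_2=0}(-B_{(\pi_t,0)})\ \cup\ \mathbb I_{X_2=1}(-B_{(0,\pi_t)})\ \cup\ \{\mathbb I_{X_2=0}\psi_{t,r}(z):r\in R\}.$$
The elements of $A_1(z(m))$ are rational and affine in $m$. So (i) follows once we show that $A_1(z(m))\in K^\infty$ exactly when $m\in W$.

*Step 5: Halting runs.* Suppose that $z$ halts, or that its successor $z'$ satisfies $A_{t+1}(z')\in K^\infty$. We show that $A_t(z)\in K^\infty$. By independence, it suffices to show that $\mathbb I_{X_3=0}A_t(z)\in K^\infty$.

Assume that some $D\in\mathbf D(K^\infty)$ misses this set. By (7), the cells $00$ and $10$ have tags $(\pi_t,0)$ and $(0,\pi_t)$. By (8) and (4), the cell $01$ has tag $(\gamma_t,0)$, and the events $X_2=0$ and $X_2=1$ have tags $(\pi_{t+1},0)$ and $(0,\pi_{t+1})$. Let $\rho$ be the rule of a type included in $D[1|\{01\}]$. We claim that

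$$-\mathbb I_{01}\psi_{t,r}(z)\in D\quad\text{for some }r\in R.\tag{9}$$

If $z$ fails a test of $\rho$, this follows by combining the test gambles. Otherwise $z'=T_\rho z$ is the successor of $z$, so $D$ meets $A_{t+1}(z')$. By (7), $D$ misses the first two parts of that set. So for some $r$,
$$(\mathbb I_{00}+\mathbb I_{01})\psi_{t+1,r}(z')\in D.$$
Since $z$ and $z'$ are non-negative and non-zero, the types at $00$ and $01$ give
$$-\mathbb I_{00}\psi_{t+1,r}(z')\in D,\qquad-\mathbb I_{01}\big(\psi_{t,r}(z)+\psi_{t+1,r}(z')\big)\in D.$$
Adding these three gambles proves (9).

The type at $X_2=0$ gives $(\mathbb I_{00}+\mathbb I_{01})\psi_{t,r}(z)\in D$. Adding (9) yields $\mathbb I_{00}\psi_{t,r}(z)\in D$. This gamble belongs to $\mathbb I_{X_3=0}A_t(z)$, a contradiction. Backward induction along the run now gives $A_1(z(m))\in K^\infty$ for $m\in W$.

*Step 6: Infinite runs.* Let $m\notin W$, with run $z^1=z(m),z^2,\dots$ and rules $\rho_1,\rho_2,\dots$. We construct a stable subset of $\mathbf S^0$ with a member that misses $A_1(z^1)$.

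Put $\Sigma(y):=\sum_ky_k$, and let $\Lambda$ bound all $|\Sigma(T_\rho\iota_k)|$. Set $\varepsilon_1:=1/(2\Sigma(z^1))$ and $\varepsilon_{t+1}:=\varepsilon_t/(2+2\Lambda)$. By *block* $(t,r)$ of $u\in\mathbb R^J$ we mean the linear form $y\mapsto\sum_ky_ku_{t,r,k}$, which gives the $q_u$-expectation of $\psi_{t,r}(y)$.

Let $b_t\in\mathbb R^J$ have tag part $(0,\pi_t)$ and data part zero. Let $a_t$ have tag part $(\pi_t,0)$. For $t\geq1$, its blocks $(t-1,r)$, $(t,r)$ and $(t+1,r)$ are $\kappa2^{-t}$ times
$$\varepsilon_t\Sigma,\qquad Q^{z^t}_r+\varepsilon_t\Sigma,\qquad-\varepsilon_{t+1}\Sigma,$$
respectively. Give $a_0$ the same data part as $a_1$. Since $z^t$ grows at most linearly, we can choose $\kappa>0$ so that all $\|a_t\|\le1$. All entries of associated arrays then have norm at most $3$. For each associated array $v$, let
$$p_v(x_1,x):=w(x)\,q_{v_x}(x_1)\quad(x\in C),\qquad D_v:=D_{p_v}.$$
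Let $\mathbf S$ consist of $\mathbf P$ and all these $D_v$.

We first check that $\mathbf S\subseteq\mathbf S^0$. By (6), $D_v[j|E]\supseteq D_j$ for $j=2,3$ and all $E\in\mathcal P_j$. Next, $D_v[1|E]=D_{q_u}$, where $u$ is the average of $v$ over $E$. The tag part $\theta$ of $u$ lies in $\Theta$, and $B_\theta\subseteq D_{q_u}$. More is required only when $\theta$ has the form $(\pi_{t'},0)$ or $(\gamma_{t'},0)$.

Such tags have level $0$, and every average of level $0$ equals $(1-\mu)a_t+\mu a_{t+1}$ for some $t\ge0$ and $\mu\in[0,2]$. Its tag has one of these forms only for $\mu\in\{0,1,2\}$. It therefore suffices to consider $u=a_t$ and $u=c_t$ with $t\geq1$.

For $u=a_t$, the gambles $e_{t-1,r,k}$ and $-e_{t+1,r,k}$ have positive expectation by construction. For $u=c_t$, the blocks $(t,r)$ and $(t+1,r)$ are $\kappa2^{-t}$ times
$$-Q^{z^t}_r-(\varepsilon_t-\varepsilon_{t+1})\Sigma\qquad\text{and}\qquad Q^{z^{t+1}}_r+2\varepsilon_{t+1}\Sigma.$$
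By (5), and up to the factor $\kappa2^{-t}$, the test gambles of $\rho_t$ have expectation
$$Q^{z^t}_r(y)+(\varepsilon_t-\varepsilon_{t+1})\Sigma(y)>0,$$
and its transition gambles have expectation
$$\varepsilon_t-\varepsilon_{t+1}-2\varepsilon_{t+1}\Sigma(T_{\rho_t}\iota_k)\geq\varepsilon_{t+1}>0.$$
So $D_{q_u}$ always includes a type, and $\mathbf S\subseteq\mathbf S^0$.

We now check stability. By Theorem 6, a member of $\mathbf P$ serves as its own $D'$ in Definition 7. Consider $D=D_v$. The case $O=N$ is trivial. For $O=\{j\}$, use a member of $\mathbf P$ with $j$th factor $D_v[j|E]$. For $O=\{2,3\}$, we have $D_v[O|E]\supseteq D_2\otimes D_3$, so a member of $\mathbf P$ with these factors serves.

There remains $O=\{1,j\}$ with $j\in\{2,3\}$. Here $D_v[O|E]$ is determined by the *profile* of $v$ given $E$, meaning the pair of averages over $E\cap\{X_j=0\}$ and $E\cap\{X_j=1\}$. If both equal $u$, the conditional mass function is $q_u\times w_j$. Then $D_v[O|E]\supseteq D_{q_u}\otimes D_j$, and a member of $\mathbf P$ serves. For the other profiles, it suffices to find for each $E'$ an associated array with that profile given $E'$.

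- Let $j=3$. Arrays (b) have profiles with equal entries. Every profile of an array (a) or (c), or of its swap, is the profile given every $E'$ of an array (c) or its swap.
- Let $j=2$. Arrays (c) and their swaps have profiles with equal entries. The remaining profiles are $(c_t,d_t)$ and $(a_t,b_t)$. Arrays (b) realize $(c_t,d_t)$ and $(a_0,b_0)$ given every $E'$. For $t\geq1$, the profile $(a_t,b_t)$ is realized by $v^t$ given $X_3=0$, by its swap given $X_3=1$, and by $v^{t-1}$ given the sure event.

So $\mathbf S$ is stable, and $D_{v^0}\in\mathbf D(K^\infty)$ by Theorem 8(ii). The averages of $v^0$ over $X_2=0$ and $X_2=1$ are $a_1$ and $b_1$. Also,

$$\mathbb E_{q_{a_1}}(\psi_{1,r}(z^1))=\tfrac\kappa2\big(-1+\tfrac12\big)<0\quad\text{for all }r.\tag{10}$$

Together with (7), this shows that $D_{v^0}$ misses $A_1(z^1)$, and (i) is proved.

*Step 7: A single gamble.* Obtain $K_{1,m}$ by adding all $-\psi_{1,r}(z(m))$ to the two types with tags $(\pi_0,0)$ and $(\gamma_0,0)$. Other types of the last kind remain, so $K_{1,m}$ is coherent. Let $K^\infty_m$ be the resulting extension, and put
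$$h:=\sum_{x\in C}\mathbb I_x\lambda_x(\tau).$$

Let $m\notin W$. In Step 6, the only averages with these two tags are $a_0$ and $c_0$. Both have the data part of $a_1$, so by (10) the added gambles have positive expectation. Step 6 therefore applies to the new local models, and $D_{v^0}\in\mathbf D(K^\infty_m)$. Since $\mathbb E_{p_{v^0}}(h)=0$, we get $\{h\}\notin K_m^\infty$.

Let $m\in W$ and $D\in\mathbf D(K_m^\infty)$. Step 5 applies unchanged, so $D$ meets $A_1(z(m))$. If the cell tags of $D$ formed the initial tag array, then (7), (8) and the added gambles would make $D$ miss that set. So $\lambda_{x^*}(\theta_{\{x^*\}})\geq\eta$ for some cell $x^*$.

Each gamble $\lambda_x(\tau)-\lambda_x(\theta_{\{x\}})+\delta$ belongs to $B_{\theta_{\{x\}}}$. Multiplying by $\mathbb I_x$, summing over $x$ and adding a non-negative gamble gives
$$h-\eta\mathbb I_{x^*}+\delta\in D.$$
As $\delta\le1$, the sets $D_2$ and $D_3$ contain $4\mathbb I_{\{i\}}-\mathbb I_{\{1-i\}}$, and hence $\mathbb I_{\{i\}}-\frac15$, for $i=0,1$. Therefore
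$$\mathbb I_{x^*}-\tfrac1{25}=\mathbb I_{X_3=x_3^*}\big(\mathbb I_{X_2=x_2^*}-\tfrac15\big)+\tfrac15\big(\mathbb I_{X_3=x^*_3}-\tfrac15\big)\in D.$$
Adding $\eta$ times this gamble and using $\delta\le\eta/25$ gives $h\in D$. So $\{h\}\in K^\infty_m$, which proves (ii). ∎

**Proof of Corollary 13.** Apply Theorem 12(i) to the halting set, which is $\Sigma^0_1$-complete [10], and use Theorem 8(iv) for the upper bound. Each $K^k$ has decidable membership, so none equals $K^\infty$. If $K^k=K^{k+1}$, the sequence would be constant from $k$ on, so all inclusions are strict. A finite assessment with natural extension $K^\infty$ would be included in some $K^k$, forcing $K^k=K^\infty$. The claim for $n\le2$ follows from Theorem 8(iii) and (iv). ∎
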